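# Majorization over Coupled MIMO Channels: A Sharp Logarithmic Power Gap for Networked Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang, and Qiu characterized stabilizability over parallel AWGN subchannels by a majorization condition, and remarked that their analysis carries over to any nonsingular channel matrix. We determine how far it carries over when each transmit antenna has its own power budget. The setting is state feedback of a continuous-time antistable plant through a linear time-invariant transceiver. Majorization, imposed on the eigenchannel capacities, describes exactly the convex hull of the feasible power region, but the region need not be convex. The worst-case power factor needed to make the condition sufficient is $\pi/2$ for cyclic plants and $(2+o(1))\ln k$ for plants with $k$ cyclic subsystems. The upper bound does not depend on the number of antennas, the channel gains, or the poles. The lower bound holds for static transceivers and every plant with exactly $k$ inputs. For $k$ identical first-order subsystems, it also holds for dynamic transceivers with channel feedback. Unless P = NP, the minimum stabilizing power cannot be approximated in polynomial time within any constant factor when $k$ is part of the input.

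**Keywords:** Networked stabilization, MIMO communication, per-antenna power constraints, majorization, semidefinite relaxation.

## I. Introduction

A MIMO channel comes with two natural coordinate systems. Power is limited antenna by antenna, while information travels along eigenchannels. For parallel subchannels the two systems coincide. How much of the theory of networked stabilization survives when they do not? This paper gives a quantitative answer for the majorization condition of [1].

We first recall what is known. Over one AWGN channel, a single-input plant can be stabilized by state feedback exactly when the capacity exceeds its topological entropy [2]. Chen, Wang, and Qiu [1] treated multi-input continuous-time plants over parallel subchannels, with a static encoder and decoder designed together with the controller. Their condition is a weak majorization relation between the subchannel capacities and the entropies of the cyclic subsystems. Further majorization bounds for parallel subchannels appear in [3]. Recently, Jin, Li, Hara, and Chen [4] solved the discrete-time coding problem for sources whose unstable part is cyclic. In both [1] and [4], the feasible power region is convex.

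Less is known about coupled channels. Under a total power constraint, the channel can be diagonalized [5]. Per-antenna constraints, which model separate amplifiers [6], do not permit this reduction. Individual power constraints were treated for discrete-time SISO plants in [7], and correlated noises under individual signal-to-noise constraints in [8]. For multi-input plants, [1, Section II] describes the extension to a nonsingular channel matrix as straightforward. This is so if power is measured after the channel matrix, which can then be absorbed into the encoder. When power is measured at the antennas, we prove the following for antistable plants.

1. Majorization of the eigenchannel capacities describes the convex hull of the feasible power region. It is therefore the strongest convex necessary condition (Theorem 1).
2. The condition becomes sufficient when the budgets are multiplied by $\pi/2$ for cyclic index one, or by $2\ln k+O(\sqrt{\ln k})$ for cyclic index $k$. For static transceivers and every plant with exactly $k$ inputs, neither $\pi/2$ nor the leading term $2\ln k$ can be reduced (Theorem 2).
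3. Unless P = NP, no polynomial-time method determines the minimum power within a constant factor for all plants and channels (Theorem 3).

Several ingredients come from elsewhere. The controller is that of [1]. The constant $\pi/2$ is inherited from the little Grothendieck inequality [9], [10]. Nemirovski, Roos, and Terlaky [11] found the logarithmic relaxation gap for maximizing one quadratic form over a symmetric polytope, and our lower bound embeds that phenomenon in a channel. The hardness results are reductions from [12], [13]. The main new step is the upper bound, which must secure $k$ eigenvalues of arbitrarily different sizes at once, at a cost independent of the number of antennas.

Section II states the problem, and Section III collects known tools. Section IV identifies the convex hull, and Section V determines the power gap. Section VI gives a three-antenna example, and Section VII concludes. A prime denotes transposition, $\mathbf 1$ is the all-ones vector, vector inequalities are entrywise, and $\preceq$ is the semidefinite order.

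## II. Problem Formulation

The plant $[A|B]$ is
$$\dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}.$$
Throughout, it is stabilizable and antistable, meaning that all eigenvalues of $A$ have positive real part. The proofs in [1] make the same assumption. The channel has $l\ge m$ antennas:
$$p=Hq+\omega .$$
Here $H\in\mathbb R^{l\times l}$ is nonsingular, and $\omega$ is white Gaussian noise with a positive diagonal spectral density $N$. In steady state, the channel input must satisfy
$$\mathbf E[q_i^2]<P_i,\qquad i=1,\dots,l. \tag{1}$$

A *static design* has the form
$$q=TFx,\qquad u=Rp,\qquad RHT=I.$$
The *feasible power region* $\mathcal P$ consists of the budgets $P\in\mathbb R^l$ for which some static design is stabilizing and satisfies (1). The AWGN problem of [1] is the case $H=I$.

For the converse results, we also allow finite-dimensional *dynamic designs* in which the encoder observes the channel output:
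$$\begin{aligned}
\dot\xi_e&=A_e\xi_e+B_ex+L_ep,& q&=C_e\xi_e+D_ex,\\
\dot\xi_d&=A_d\xi_d+B_dp,& u&=C_d\xi_d+D_dp.
\end{aligned}$$
Requiring internal stability and (1) defines a region $\mathcal P_{\rm dyn}\supseteq\mathcal P$.

Set
$$G=\tfrac12H'N^{-1}H,\qquad \|w\|_G^2=w'Gw.$$
By triangular factorization, every positive definite $G$ comes from some channel, which can be taken rational if $G$ is rational. Each input covariance $Q\succeq0$ has an expansion
$$Q=\sum_{s=1}^l z_se_se_s',\qquad e_s'Ge_t=\delta_{st},\qquad z_1\ge\dots\ge z_l\ge0. \tag{2}$$
The numbers $z_s=z_s(Q)$ are the eigenvalues of $G^{1/2}QG^{1/2}$. We call them the *eigenchannel capacities*. For diagonal $Q$ and $H=I$, they are the numbers $Q_{ii}/(2N_{ii})$. We wish to know how accurately a majorization condition on these numbers describes $\mathcal P$.

## III. Preliminary

### A. Cyclic decomposition

For a real square matrix $M$, the topological entropy $h(M)$ is the sum of its eigenvalues with positive real part. Order its invariant polynomials so that each is divisible by the next. Let $\eta_i(M)$ be the entropy of the corresponding $i$th cyclic block, and zero if there is no such block. We write $k$ for the cyclic index of $A$ and $\eta_i=\eta_i(A)$. Thus $k\le m$ and
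$$\eta=(\eta_1,\dots,\eta_k,0,\dots,0)'\in\mathbb R^l,\qquad \eta_1\ge\dots\ge\eta_k>0.$$

**Lemma 1** ([2], [14], [15]).

(a) *In suitable state and input coordinates, $A=\operatorname{diag}\{A_1,\dots,A_k\}$ with $h(A_i)=\eta_i$, and $B$ is block upper triangular with single-column diagonal blocks $b_1,\dots,b_k$. Each $[A_i|b_i]$ has a stabilizing gain $f_i$ with*
$$\|f_i(sI-A_i-b_if_i)^{-1}b_i\|_2^2=2\eta_i.$$

(b) *If $M_0$ is a diagonal block of a block triangular matrix $M$, then the $i$th invariant polynomial of $M_0$ divides that of $M$. In particular, $\eta_i(M_0)\le\eta_i(M)$.*

(c) *A matrix that is observable from $j$ outputs has cyclic index at most $j$.*

### B. Majorization

For nonincreasing vectors, $z\preccurlyeq^w\eta$ means
$$\sum_{s\ge j}z_s\ge\sum_{s\ge j}\eta_s\quad\text{for all }j. \tag{3}$$
We write $z\prec^w\eta$ when all these inequalities are strict. Other vectors are sorted first. We use three facts from [16]:

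- Relation (3) holds if and only if $z$ dominates, entrywise, a convex combination of permutations of $\eta$.
- The diagonal of a symmetric matrix is majorized by its spectrum.
- The sum of the $j$ smallest eigenvalues is a concave function of a symmetric matrix.

### C. Quadratic maximization

The next lemma is the little Grothendieck inequality, which goes back to Grothendieck and Rietz.

**Lemma 2** ([9], [10]). *For $G\succ0$ and $Q\succeq0$, there is a vector $w$ with $\|w\|_G^2\ge\operatorname{tr}(GQ)$ and $w_i^2\le\frac\pi2Q_{ii}$ for all $i$. No smaller constant works in all dimensions, even when all $Q_{ii}=1$.*

**Lemma 3.** *Unless P = NP, no polynomial-time algorithm approximates*

(a) *$\max_{\|w\|_\infty\le1}w'Gw$, for rational $G\succeq0$, within a fixed factor smaller than $\pi/2$* [12, Theorem 1.3]*;*

(b) *the Euclidean width of a finite set of rational points, with the dimension part of the input, within any constant factor* ([13]; see also [17]).

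## IV. Networked Stabilizability over Coupled Channels: The Convex Hull

Define the *majorization region*
$$\mathcal M=\{P:\ \text{some }Q\succeq0\text{ has }\operatorname{diag}Q<P\text{ and }z(Q)\preccurlyeq^w\eta\}. \tag{4}$$
Sums of smallest eigenvalues are semidefinite representable, so membership in $\mathcal M$ is a semidefinite feasibility problem.

For $H=I$, membership is exactly the condition $\mathfrak C\prec^w\eta$ of [1], where $\mathfrak C_i=P_i/(2N_{ii})$. One direction holds because the diagonal of $G^{1/2}QG^{1/2}$ is majorized by $z(Q)$. For the other, take $Q$ diagonal with entries slightly below $P_i$.

**Theorem 1.** *For every plant and channel of Section II,*
$$\mathcal P\subseteq\mathcal P_{\rm dyn}\subseteq\mathcal M=\operatorname{conv}\mathcal P.$$

The proof combines a necessary condition with a sufficient one.

**Lemma 4.** *If $P\in\mathcal P_{\rm dyn}$, there is $Q\succeq0$ with $\operatorname{diag}Q<P$ and $z(Q)\preccurlyeq^w\eta$. If $P\in\mathcal P$, it can be chosen with rank at most $m$. If $A=aI_k$, it can be chosen with $z_k(Q)\ge a$.*

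*Proof.* With $\xi=(\xi_d,x,\xi_e)$, a design takes the form
$$\dot\xi=\hat A\xi+\hat Bp,\qquad q=\hat C\xi,$$
where $\hat A$ is block triangular and has $A$ as a diagonal block. The matrix $A_c=\hat A+\hat BH\hat C$ is Hurwitz. For $\epsilon>0$, let $X\succ0$ solve
$$A_cX+XA_c'+\hat BN\hat B'+\epsilon I=0,$$
and put $Q=\hat CX\hat C'$. As $\epsilon\to0$, this matrix tends to the covariance of $q$. Hence $\operatorname{diag}Q<P$ for small $\epsilon$. A static design has $\hat C=TF$, which gives the rank assertion.

Expanding $WNW'\succeq0$ with $W=\hat B+X\hat C'H'N^{-1}$, and using the Lyapunov equation, gives
$$\hat AX+X\hat A'\preceq2X\hat C'G\hat CX.$$
Change state coordinates so that $X=I$. Then
$$\tfrac12(\hat A+\hat A')\preceq Z:=\hat C'G\hat C, \tag{5}$$
and the nonzero eigenvalues of $Z$ are the nonzero $z_s(Q)$.

Fix $j\le k$, and regard $j-1$ leading orthonormal eigenvectors of $Z$ as outputs for $\hat A$. By Lemma 1(b) and (c), the observable part has entropy at most $\sum_{s<j}\eta_s(\hat A)$. Let the columns of $V$ be an orthonormal basis of the antistable part of the unobservable subspace. This subspace is invariant and is orthogonal to the chosen eigenvectors. Therefore
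$$\sum_{s\ge j}\eta_s\le\sum_{s\ge j}\eta_s(\hat A)\le\operatorname{tr}(V'\hat AV)\le\operatorname{tr}(V'ZV)\le\sum_{s\ge j}z_s(Q).$$
This proves (3), since the cases $j>k$ are trivial.

Finally, suppose $A=aI_k$. Lemma 1(b) gives $\dim\ker(\hat A-aI)\ge k$. On this kernel, (5) reads $v'Zv\ge a\,v'v$. Thus $z_k(Q)\ge a$. ∎

**Lemma 5.** *If $Q\succeq0$, $\operatorname{diag}Q<P$, and $z_i(Q)\ge\eta_i$ for $i=1,\dots,k$, then $P\in\mathcal P$.*

*Proof.* We apply the scaling construction of [1] along the eigenchannels of $Q$. Coordinate changes can be absorbed into $F,T,R$, so we use the coordinates of Lemma 1(a). Let $F$ be $\operatorname{diag}\{f_1,\dots,f_k\}$ followed by $m-k$ zero rows. With $e_s$ as in (2), set
$$V=\tfrac1{\sqrt2}[e_1\ \cdots\ e_m],\qquad \Delta=\operatorname{diag}\{1,\epsilon,\dots,\epsilon^{m-1}\},$$
$$T=V\Delta^{-1},\qquad R=\Delta V'H'N^{-1}.$$
Since $2V'GV=I$, we have $RHT=I$, and $\bar\omega=V'H'N^{-1}\omega$ is white noise of unit density.

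Let $\Delta_x$ multiply the $i$th state block by $\epsilon^{i-1}$. For $\bar x=\Delta_x^{-1}x$ and $\bar B=\Delta_x^{-1}B\Delta$,
$$\dot{\bar x}=(A+\bar BF)\bar x+\bar B\bar\omega,\qquad q=VF\bar x.$$
The closed-loop matrix is block triangular with Hurwitz diagonal blocks. As $\epsilon\to0$, $\bar B$ tends to $[\operatorname{diag}\{b_1,\dots,b_k\}\ \ 0]$. By continuity of the Lyapunov solution, the covariance of $q$ tends to $\sum_{i\le k}\eta_ie_ie_i'\preceq Q$. Hence (1) holds for small $\epsilon$. ∎

*Proof of Theorem 1.* Lemma 4 gives $\mathcal P_{\rm dyn}\subseteq\mathcal M$. The left sides of (3) are concave in $Q$, so $\mathcal M$ is convex.

Conversely, let $Q$ certify $P\in\mathcal M$. For each permutation $\sigma$, put $Q_\sigma=\sum_s\eta_{\sigma(s)}e_se_s'$. There are convex weights $\theta_\sigma$ with $\sum_\sigma\theta_\sigma Q_\sigma\preceq Q$. Hence the vector $P_0=P-\sum_\sigma\theta_\sigma\operatorname{diag}Q_\sigma$ is positive. By Lemma 5, each $\operatorname{diag}Q_\sigma+P_0$ lies in $\mathcal P$. Their weighted average is $P$. ∎

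Lemma 4 also exposes an obstruction that majorization does not detect.

**Corollary 1.** *Suppose that $m=k$ and $P\in\mathcal P$, or that $A=aI_k$ and $P\in\mathcal P_{\rm dyn}$. Then every subspace of $\mathbb R^l$ of codimension $k-1$ contains a vector $w$ with $\|w\|_G^2=\eta_k$ and $w_i^2<P_i$ for all $i$.*

*Proof.* In both cases, Lemma 4 gives $Q$ with $\operatorname{diag}Q<P$ and $z_k(Q)\ge\eta_k$. In the first case, this follows from the rank bound and (3) with $j=k$. The given subspace meets $\operatorname{span}\{e_1,\dots,e_k\}$ nontrivially. Choose $w$ in the intersection with $\|w\|_G^2=\eta_k$. Then $ww'\preceq\eta_k\sum_{s\le k}e_se_s'\preceq Q$. ∎

In the demand/supply language of [1], majorization lets the last subsystem collect its supply from many weak eigenchannels. Corollary 1 says that a single beam must be able to deliver this supply while forming $k-1$ prescribed nulls. The next section determines the cost of that requirement.

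## V. Networked Stabilizability over Coupled Channels: The Power Gap

Define the *power gap* of a plant by
$$\kappa(A,B)=\sup_{l,H,N}\ \inf\{\kappa>0:\ \kappa\mathcal M\subseteq\mathcal P\}.$$
For integers $c\ge1$, put
$$\Lambda(c)=\left(\frac{\sqrt{2\ln(12c)}+1/2}{1-1/(2\sqrt c)}\right)^2 .$$

**Theorem 2.** *Let $[A|B]$ be antistable and stabilizable, with cyclic index $k$.*

(a) *If $k=1$, then $\kappa(A,B)\le\pi/2$. For every $k$,*
$$\kappa(A,B)\le\min_{\alpha\in\mathbb Z,\ \alpha\ge3}\frac{\alpha+\Lambda((\alpha+1)k)}{1-2/\alpha}. \tag{6}$$
*As $k\to\infty$, the right side is $2\ln k+O(\sqrt{\ln k})$.*

(b) *Suppose also that $m=k$. If $k=1$, then $\kappa(A,B)=\pi/2$. As $k\to\infty$,*
$$\kappa(A,B)\ge2\ln k-8\ln\ln k-O(1). \tag{7}$$
*For $A=aI_k$, these lower bounds remain valid with $\mathcal P_{\rm dyn}$ in place of $\mathcal P$.*

*All implied constants are absolute.*

### A. Upper bound

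We begin with one beam. The following lemma combines Gaussian rounding with a change of density in the manner of Lewis [18]. Its loss depends only on the number of nulls.

**Lemma 6.** *Let $c\ge1$, let $\mathcal E\subseteq\mathbb R^l$ be a subspace of codimension at most $c$, and let $Q\succeq0$ have range in $\mathcal E$. Then some $w\in\mathcal E$ satisfies*
$$\|w\|_G^2\ge\operatorname{tr}(GQ),\qquad w_i^2\le\Lambda(c)Q_{ii}\quad\text{for all }i.$$

*Proof.* The case $Q=0$ is trivial. Otherwise, restrict to the coordinate subspace on which $Q_{ii}>0$. This does not increase the codimension of $\mathcal E$. Rescale the coordinates so that $Q_{ii}=1$.

Let $Y$ maximize $\operatorname{tr}(GY)$ among positive semidefinite matrices with range in $\mathcal E$ and diagonal at most $\mathbf 1$. Normalize $G$ so that the maximum is one. It suffices to show that
$$\beta:=\max\{\|w\|_G:\ w\in\mathcal E,\ \|w\|_\infty\le1\}\ge\Lambda(c)^{-1/2}.$$

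Consider the compact convex set of $W\succeq0$ with range in $\mathcal E$ and $\operatorname{tr}(GW)=1$. The minimum of $\max_iW_{ii}$ on this set is one. The minimax theorem therefore gives a probability vector $\mu$ with
$$\|w\|_G^2\le\sum_i\mu_iw_i^2\qquad(w\in\mathcal E). \tag{8}$$

*Step 1: choosing weights.* We construct positive weights $\nu\ge\mu$ with $\sum_i\nu_i\le3$ and the following property. If $\|r\|_\nu^2=\sum_i\nu_ir_i^2$ and $\Pi$ is the $\nu$-orthogonal projection with kernel $\mathcal E$, then
$$\|\Pi r\|_\infty\le\sqrt c\,\|r\|_\nu\qquad(r\in\mathbb R^l). \tag{9}$$

If $\mathcal E=\mathbb R^l$, take $\nu_i=\mu_i+1/l$. Otherwise write $\mathcal E=\ker C$, where $C$ has full row rank $c_0\le c$ and columns $C_i$. Put $M(\nu)=\sum_iC_iC_i'/\nu_i$, and minimize
$$\ln\det M(\nu)+c\sum_i\nu_i\quad\text{subject to }\nu_i\ge\mu_i+1/l.$$
The minimum exists because $M(\nu)\succeq CC'/\max_i\nu_i$ makes the objective coercive. At a minimizer,
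$$C_i'M^{-1}C_i\le c\nu_i^2,$$
with equality whenever the $i$th constraint is inactive. Since $\sum_iC_i'M^{-1}C_i/\nu_i=c_0$, the weights with inactive constraints sum to at most one. The remaining weights sum to at most two.

The projection is $\Pi=\operatorname{diag}(\nu)^{-1}C'M^{-1}C$. By the Cauchy–Schwarz inequality,
$$(\Pi r)_i^2\le\frac{C_i'M^{-1}C_i}{\nu_i^2}\,r'C'M^{-1}Cr\le c\|\Pi r\|_\nu^2\le c\|r\|_\nu^2.$$
This proves (9).

*Step 2: clipping and restoring the nulls.* Let $y$ be a centered Gaussian vector with covariance $Y$, so that $y\in\mathcal E$ almost surely. Clip its entries to $[-\tau,\tau]$, where $\tau^2=2\ln(12c)$. Call the result $\bar y$, and put $r=y-\bar y$. With $\varphi$ the standard normal density,
$$\mathbf E[r_i^2]\le2\int_0^\infty t^2\varphi(t+\tau)\,dt\le e^{-\tau^2/2}.$$
Hence $\mathbf E\|r\|_\nu^2\le1/(4c)$.

The vector $w=\bar y+\Pi r=y-(I-\Pi)r$ belongs to $\mathcal E$. By (9), $\|w\|_\infty\le\tau+\sqrt c\|r\|_\nu$. By (8), $\|(I-\Pi)r\|_G\le\|r\|_\nu$. Consequently,
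$$\|y\|_G\le\beta\big(\tau+\sqrt c\,\|r\|_\nu\big)+\|r\|_\nu.$$
Taking root mean squares gives $1\le\beta(\tau+1/2)+1/(2\sqrt c)$, as required. ∎

Applying Lemma 6 separately to $k$ parts of a covariance is not enough, because the resulting beams may be nearly dependent. Forcing them to be orthogonal can, in turn, remove the supply of a weak subsystem. We avoid both problems by protecting the leading eigenchannels with nulls and reserving $k$ further eigenchannels to pay for orthogonality.

**Lemma 7.** *Let $Q\succeq0$ satisfy $z(Q)\preccurlyeq^w\eta$, and let $\alpha\ge3$ be an integer. There is $\hat Q\succeq0$ such that*
$$\operatorname{diag}\hat Q\le\big[\alpha+\Lambda((\alpha+1)k)\big]\operatorname{diag}Q$$
*and $z_i(\hat Q)\ge(1-2/\alpha)\eta_i$ for $i=1,\dots,k$.*

*Proof.* Use the expansion (2), with $z_s=0$ for $s>l$. Put $c=\alpha k$ and $\theta=1-1/\alpha$.

*Step 1: reserving $k$ eigenchannels.* Set $\tilde z_s=0$ for $c<s\le c+k$, and $\tilde z_s=z_s$ otherwise. The indices $k+1,\dots,c+k$ form $\alpha$ consecutive blocks of length $k$, and the deleted block has the smallest sum among them. Define the tail supplies and demands
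$$S_j=\sum_{s\ge j}\tilde z_s,\qquad D_j=\theta\sum_{s\ge j}\eta_s.$$
Then $D_1>\dots>D_{k+1}=0$, and
$$S_j\ge\theta\sum_{s\ge j}z_s\ge D_j\qquad(j\le k). \tag{10}$$

*Step 2: assigning the supply.* For $t=1,\dots,k$, define the disjoint sets
$$I_t=\{s:\ \tilde z_s>0,\ D_{t+1}<S_s\le D_t\}.$$
By (10), $I_t$ contains no index smaller than $t$. We claim that
$$\sum_{s\in I_t}z_s\ge\theta\eta_t-z_t. \tag{11}$$
Let $s_0$ be the least index at least $t$ with $S_{s_0}\le D_t$. Let $s_1$ be the least index at least $s_0$ with $S_{s_1}\le D_{t+1}$. The sequence $S_t,S_{t+1},\dots$ starts at or above $D_t$ and falls by at most $z_t$ per step. Thus $S_{s_0}\ge D_t-z_t$. The left side of (11) equals $S_{s_0}-S_{s_1}$, which proves the claim.

*Step 3: constructing orthogonal beams.* Write
$$\sum_{s>c}z_se_se_s'=WW',\qquad \zeta=\sum_{s>c+k}z_s,\qquad \gamma_t=\frac1\zeta\sum_{s\in I_t,\ s>c}z_s,$$
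with $\gamma_t=0$ if $\zeta=0$. No $I_t$ meets the deleted block, so $\sum_t\gamma_t\le1$.

We choose $w_1,\dots,w_k$ in order. At stage $t$, let $\mathcal E_t$ be the $G$-orthogonal complement of the vectors
$$w_1,\dots,w_{t-1}\quad\text{and}\quad e_s\ \ (s\le\min\{c,l\},\ s\notin I_t).$$
Its codimension is at most $c+k$, and $w_t$ will be chosen in it. Let $\Pi_t$ be the Euclidean orthogonal projection onto the orthogonal complement of $W'Gw_1,\dots,W'Gw_{t-1}$. Set
$$Q_t=\sum_{s\in I_t,\ s\le c}z_se_se_s'+\gamma_tW\Pi_tW'.$$

The range of $Q_t$ lies in $\mathcal E_t$. Indeed, an index $s\le c$ in $I_t$ belongs to no earlier set, so $e_s$ is $G$-orthogonal to every earlier beam. The range of $W\Pi_t$ is $G$-orthogonal to the earlier beams by the choice of $\Pi_t$. Orthogonality to the listed $e_s$ follows from (2) for both terms.

The nonzero eigenvalues of $W'GW$ are the nonzero numbers among $z_{c+1},z_{c+2},\dots$, and $I-\Pi_t$ has rank less than $k$. Hence $\operatorname{tr}(\Pi_tW'GW)\ge\zeta$, and so
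$$\operatorname{tr}(GQ_t)\ge\sum_{s\in I_t}z_s.$$
Apply Lemma 6 to $Q_t$ and $\mathcal E_t$ to obtain $w_t$.

The beams are mutually $G$-orthogonal, and $w_t$ is $G$-orthogonal to $e_1,\dots,e_{t-1}$. From (11) and $\sum_tQ_t\preceq Q$, we get
$$\|w_t\|_G^2\ge\theta\eta_t-z_t,\qquad \operatorname{diag}\sum_tw_tw_t'\le\Lambda(c+k)\operatorname{diag}Q. \tag{12}$$

*Step 4: checking every demand.* Put
$$\hat Q=\alpha Q+\sum_{t=1}^kw_tw_t'.$$
The diagonal bound follows from (12). Fix $i\le k$, and let $j$ be the number of indices $s\le i$ with $\alpha z_s\ge\eta_i$. The $i$ vectors
$$\sqrt{\alpha z_1}\,e_1,\dots,\sqrt{\alpha z_j}\,e_j,\quad w_{j+1},\dots,w_i$$
are mutually $G$-orthogonal, and the sum of their outer products is at most $\hat Q$. The first $j$ have squared $G$-norm at least $\eta_i$. For $j<t\le i$, we have $z_t<\eta_i/\alpha$ and $\eta_t\ge\eta_i$, so (12) gives $\|w_t\|_G^2\ge(1-2/\alpha)\eta_i$. Therefore $z_i(\hat Q)\ge(1-2/\alpha)\eta_i$. ∎

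*Proof of Theorem 2(a).* Let $Q$ certify $P\in\mathcal M$. If $k=1$, take $w$ from Lemma 2 and apply Lemma 5 to $ww'$. This gives $\frac\pi2P\in\mathcal P$.

For general $k$, take $\hat Q$ from Lemma 7 and apply Lemma 5 to $\hat Q/(1-2/\alpha)$. This proves (6). The asymptotic estimate follows on choosing $\alpha=3+\lceil\sqrt{\ln k}\,\rceil$. ∎

### B. Lower bound

We build a channel with $k-1$ very strong directions. These serve the first $k-1$ subsystems at negligible cost. By Corollary 1, the last subsystem is then governed by a section of the cube, which we are free to choose.

Let $k\ge2$ and $l=d+k-1$. Let $U\in\mathbb R^{l\times d}$ have rank $d$ and rows $U_i$. Define
$$r(U)=\max\{\|y\|_2:\ \|Uy\|_\infty\le1\}.$$
Choose $C\in\mathbb R^{(k-1)\times l}$ with $\ker C=\operatorname{range}U$. With $+$ denoting the pseudoinverse and $g>0$, set
$$H=\begin{bmatrix}U^+\\ gC\end{bmatrix},\qquad N=\tfrac12I. \tag{13}$$
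Then $G=H'H$ and $H^{-1}=[\,U\ \ C^+/g\,]$.

**Lemma 8.** *Consider a plant with $m=k$ and the channel (13). Put $\delta=\eta_1\|C^+\|^2/g^2$.*

(a) *If $\rho\mathbf 1\in\mathcal P$, then $\rho>\eta_k/r(U)^2$. When $A=aI_k$, the same holds for $\mathcal P_{\rm dyn}$.*

(b) *If $\rho>\eta_k/r(U)^2+\delta$, then $\rho\mathbf 1\in\mathcal P$.*

(c) *If $\rho>\eta_k\max_i\|U_i\|_2^2/d+\delta$, then $\rho\mathbf 1\in\mathcal M$.*

*Proof.* Apply Corollary 1 to the range of $U$. It gives $w=Uy$ with $\|Uy\|_\infty^2<\rho$ and $\|y\|_2^2=\|w\|_G^2=\eta_k$. This proves (a).

For $Y\succeq0$ of order $d$ and trace one, put
$$Q=H^{-1}\operatorname{diag}\{\eta_kY,\ \eta_1I_{k-1}\}(H^{-1})'.$$
Its eigenchannel capacities are $k-1$ copies of $\eta_1$ followed by the eigenvalues of $\eta_kY$. Thus (3) holds, and $Q_{ii}\le\eta_kU_iYU_i'+\delta$. Taking $Y=I/d$ proves (c). For (b), take $Y=yy'/r(U)^2$ with $y$ attaining $r(U)$, and use Lemma 5. ∎

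*Proof of Theorem 2(b).* First let $m=k=1$. Corollary 1 and Lemma 5 show that
$$\rho\mathbf 1\in\mathcal P\iff\rho\max_{\|w\|_\infty\le1}w'Gw>\eta_1. \tag{14}$$
For a scalar plant, (14) also holds for $\mathcal P_{\rm dyn}$. On the other hand, $\rho\mathbf 1\in\mathcal M$ whenever $\rho\operatorname{tr}(GQ)>\eta_1$ for some $Q\succeq0$ with unit diagonal. The optimality statement of Lemma 2 gives the lower bound $\pi/2$.

Now let $k$ be large. Letting $g\to\infty$ in Lemma 8(a) and (c) gives
$$\kappa(A,B)\ge\frac{d}{r(U)^2\max_i\|U_i\|_2^2}. \tag{15}$$
The same bound holds for dynamic designs when $A=aI_k$. Put
$$L=\ln k,\qquad d=\lceil L^3\rceil,\qquad \tau^2=2L-8\ln L,\qquad b=\sqrt d+\sqrt{2\ln(4l)},$$
and give $U$ independent standard normal entries. By Gaussian concentration and a union bound, $\max_i\|U_i\|_2\le b$ with probability at least $3/4$.

For a fixed unit vector $y$ and large $k$,
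$$\Pr\{|U_iy|\ge\tau\}\ge\frac{e^{-\tau^2/2}}{2\tau}\ge\frac{L^{7/2}}{3k}.$$
The unit sphere has a $(1/d)$-net with at most $(3d)^d$ points. Since $l\ge k$, the probability that some net point has $\|Uy\|_\infty<\tau$ is at most
$$\exp\big(d\ln(3d)-L^{7/2}/3\big),$$
which tends to zero. Hence some $U$ satisfies $\max_i\|U_i\|_2\le b$ and
$$\|Uy\|_\infty\ge(\tau-b/d)\|y\|_2\quad\text{for all }y.$$
In particular, $U$ has rank $d$. Since $b^2/d=1+O(1/L)$ and $b/d=O(L^{-3/2})$, the right side of (15) is at least
$$\frac{d(\tau-b/d)^2}{b^2}=2L-8\ln L-O(1).$$
This proves (7). ∎

These channels have only $k+O(\ln^3k)$ antennas. By Theorem 1, the lower bound applies to every necessary condition that is convex in the power budgets.

### C. Computational complexity

One may still hope for a nonconvex condition that is both accurate and easy to check. The same construction rules this out unless P = NP. Let
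$$\rho^*=\inf\{\rho:\ \rho\mathbf 1\in\mathcal P\}.$$

**Theorem 3.** *Unless P = NP, no polynomial-time algorithm, given a rational channel, approximates $\rho^*$*

(a) *within a fixed factor smaller than $\pi/2$, for the plant $A=B=1$;*

(b) *within any constant factor, for the plants $A=B=I_k$ with $k$ part of the input.*

*Proof.* For (a), take a nonzero instance $G_0$ of Lemma 3(a). Its maximum is at least $\operatorname{tr}G_0$, by averaging over sign vectors. Passing to the positive definite matrix $G=G_0+\epsilon(\operatorname{tr}G_0)I/l$ therefore changes the maximum by a factor at most $1+\epsilon$. Realize $G$ by a rational channel. By (14), its maximum equals $1/\rho^*$. Since the rational number $\epsilon>0$ is arbitrary, (a) follows.

For (b), take an instance of Lemma 3(b) in $\mathbb R^d$. We may assume that it is full-dimensional, since otherwise its width is zero. Let the rows of $U$ be the differences of all ordered pairs of points. Then $l>d$, and the width equals
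$$\min_{\|y\|_2=1}\|Uy\|_\infty=1/r(U).$$
Put $k=l-d+1$. Form (13) with a rational $C$ and an integer $g$ of polynomial bit length satisfying $g^2\ge l\|U^+\|_F^2\|C^+\|_F^2$. This takes polynomial time. Since $r(U)^2\le l\|U^+\|^2$, we have $\delta\le1/r(U)^2$. Lemma 8 now gives
$$1/r(U)^2\le\rho^*\le2/r(U)^2.$$
A constant-factor approximation of $\rho^*$ would thus give one of the width. ∎

For these plants, Lemmas 4 and 5 give $\mathcal P_{\rm dyn}=\mathcal P$. Theorem 3 therefore covers dynamic designs as well.

## VI. Example

The loss of convexity is already visible with three antennas. Let $J$ be the $3\times3$ all-ones matrix, and take
$$A=aI_2,\qquad B=I_2,\qquad H=I+J,\qquad N=I,\qquad P=(2,2,2)'.$$
Then $\eta=(a,a,0)'$ and $G=\frac12(I+5J)$.

We first test the majorization condition. The covariance
$$Q=a\,(I-J/3)+\tfrac a8\,(J/3)$$
has $z(Q)=(a,a/2,a/2)'\preccurlyeq^w\eta$ and diagonal entries $17a/24$. Thus $P\in\mathcal M$ whenever $a<48/17\approx2.82$.

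Next apply Corollary 1 to the plane of vectors whose entries sum to zero. On this plane, $\|w\|_G^2=\frac12\|w\|_2^2$. The constraints $w_i^2\le2$ cut out a hexagon whose vertices are the permutations of $\sqrt2\,(1,-1,0)'$. Hence stabilization requires $a<2$, even with a dynamic design.

This threshold is exact. The beams
$$\sqrt a\,(1,-1,0)'\qquad\text{and}\qquad\sqrt{a/3}\,(0,0,1)'$$
are $G$-orthogonal, and each has squared $G$-norm $a$. Together they use the powers $(a,a,a/3)'$, so Lemma 5 applies for every $a<2$.

At $a=2.5$, the same beams and the symmetry of the channel show that $(2.55,2.55,0.9)'$ and its permutations are feasible. Their average $(2,2,2)'$ is infeasible.

## VII. Conclusion

Over a coupled AWGN channel with per-antenna budgets, the majorization condition describes the convex hull of the power region for linear time-invariant stabilization. The worst-case factor between the region and its hull is $\pi/2$ for cyclic antistable plants and $(2+o(1))\ln k$ for cyclic index $k$. Unless P = NP, no efficiently computable replacement is accurate within a universal constant.

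The lower bounds concern linear time-invariant designs, and we make no claim about time-varying or nonlinear ones. The exact gap for fixed $k\ge2$ remains open, as do its second-order term and its dependence on the plant when $m>k$.
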